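# How much can a change of coding improve the deceptivity bound for Hölder functions?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lutton and Lévy Véhel bounded the difference between a binary-coded Hölder function and the adjusted function that Goldberg's deceptivity analysis associates with it. We give a lower bound on the best pointwise estimate of this difference, averaged over the search space. It holds for every coding that represents all sample points equally often, whatever the chromosome length and the number of variables.

Without crossover, the reflected Gray code attains this lower bound for every concave modulus of continuity that is affine between consecutive powers of two. Such moduli describe every Hölder class of exponent at most 1. For the usual modulus $t^h$, again without crossover, the Gray code is optimal within a factor 1.016, and none of these codings brings the uniform bound below $(2+\sqrt3)/4\approx0.933$ times that of the binary code. In one variable, these conclusions hold with crossover in the limit of fine sampling. The main tool is a sharp edge-isoperimetric inequality for a sliding window whose size is a power of two.

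**Key-words:** Genetic Algorithms, Hölder functions, Deceptivity Analysis, Gray code, Edge isoperimetry.

## 1 Introduction

A Genetic Algorithm (GA) sees a function of real variables only through a coding. The regularity of the function is thus useful to the extent that the genetic operators respect it. Goldberg's deceptivity analysis [5] measures this by comparing the fitness $f$ with an operator-adjusted fitness $f'$.

For a Hölder function of exponent $h$ and constant $k$, written in binary on $l$ bits, Lutton and Lévy Véhel [13] proved that $f'$ lies in a strip of half-width $kB(p_m,p_c,l,h)$ around $f$. Here $p_m$ and $p_c$ are the mutation and crossover probabilities. They name the coding as one of three factors of deceptivity, but keep it fixed. They also propose to study strips of variable width.

We ask how thin the strip can be made when its width may vary and the coding may be chosen freely. This leads to numbering the vertices of the discrete cube so as to minimize the sum of a *concave* function of the edge lengths. Earlier work falls into three groups:

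- **Comparisons of codings for GA.** Gray and binary codes have been compared experimentally [1], through bitwise regularity [11], and through locality [14].
- **Linear and convex costs.** Harper [7] minimized the sum of the edge lengths, which is our case $h=1$. Binary and Gray codes tie there. The binary code is optimal for the sum of squares [2], and Tian [16] recently proved it optimal for all powers between 1 and 2.
- **Circular wirelength.** When the vertices are placed on a cycle, the Gray code minimizes the total edge length. This conjecture of Chavez and Trapp was proved by Liu and Tang [12], following Guu [6]. Tang [15] extended it to products of paths and cycles.

We prove that the Gray code minimizes the sum over edges of $\min(\text{length},s)$ for all powers of two $s$ simultaneously. The results of [7] and [12] correspond to the two largest scales, $s=2^l$ and $s=2^{l-1}$. A Hölder exponent $h<1$ puts weight on every scale.

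For concave moduli that are affine between powers of two, it follows that the Gray code gives the strip of least area when $p_c=0$. The comparison is with all codings that represent the sample points equally often, redundant ones included (Theorem 2). For the modulus $t^h$ itself we obtain the factors 1.016 and 0.933 stated above (Theorem 3).

Section 2 defines the moduli and codings. Section 3 relates the strip to edge lengths. Section 4 treats a single subset of the cube, and section 5 treats sliding windows. The consequences for Hölder functions are drawn in section 6. Two proofs are placed in appendices.

## 2 Hölder functions and codings

**Definition 1 (Modulus, dyadic modulus)**
*A* modulus *is a concave non-decreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. It is* dyadic *if it is affine on each interval $[2^{-i-1},2^{-i}]$, $i\ge0$. The class $\mathcal F(\omega)$ consists of the functions $F:[0,1]^d\to\mathbf R$ such that*
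$$|F(y)-F(z)|\le\sum_{i=1}^d\omega(|y_i-z_i|)\qquad\text{for all }y,z.$$

For $d=1$ and $\omega(t)=kt^h$, $0<h\le1$, this is the usual Hölder condition. Let $\omega_h$ be the dyadic modulus that agrees with $t^h$ at the points $2^{-i}$. The next proposition shows that it describes the same functions, with almost the same constant.

**Proposition 1** *For $0<h\le1$ and $0\le t\le1$, we have $\omega_h(t)\le t^h\le1.016\,\omega_h(t)$.*

**Proof:** The first inequality follows from concavity. For the second, by scaling, take $t\in[1/2,1]$. Let $X$ be the random variable with values in $\{1/2,1\}$ and mean $t$, so that $\omega_h(t)=\mathbf EX^h$. Put $\Lambda(u)=\ln\mathbf EX^u$. Then $\Lambda(0)=0$, and $\Lambda''\le(\ln2)^2/4$, since $\Lambda''$ is the variance of a variable with range $\ln2$. Hence
$$\ln\frac{t^h}{\omega_h(t)}=h\Lambda(1)-\Lambda(h)\le\frac{h(1-h)(\ln2)^2}{8}\le\frac{(\ln 2)^2}{32}<\ln1.016.\qquad\square$$

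Fix the sampling precision $l\ge2$. Every modulus can be written
$$\omega(u/2^l)=\sum_{s=1}^{2^l}c_s\min(u,s),\qquad u\in[0..2^l],\quad c_s\ge0.\tag{1}$$
Here $c_s$ is the drop in slope at $s$, and $c_{2^l}$ is the last slope. If $\omega$ is dyadic, then $c_s=0$ unless $s$ is a power of two.

**Definition 2 (Balanced coding)**
*A* balanced coding *is a map $\varphi=(\varphi_1,\dots,\varphi_d):\{0,1\}^n\to[0..2^l-1]^d$ under which all points have the same number of preimages. The fitness associated with $F$ is $f(x)=F(\varphi(x)/2^l)$.*

All bijective codings are balanced, as are all uniformly redundant ones. Two words form an *edge*, written $x\sim y$, if they differ in exactly one bit. Put
$$\rho(x,y)=\sum_{i=1}^d\omega\Big(\frac{|\varphi_i(x)-\varphi_i(y)|}{2^l}\Big),\qquad M(\varphi,\omega)=\frac1{2^n}\sum_x\sum_{y\sim x}\rho(x,y).$$

Two codings play a special role. We describe them for $d=1$. For several variables they are concatenated, which multiplies $M$ by $d$.

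- For the **binary code**, the sum $\sum_{y\sim x}\rho(x,y)$ is the same at every $x$, namely
$$S_l(\omega)=\sum_{m=1}^l\omega(2^{-m}).$$
- The **reflected Gray code** sends a word to its rank in the list $\Gamma_l$. This list consists of $\Gamma_{l-1}$ prefixed by 0, followed by the reverse of $\Gamma_{l-1}$ prefixed by 1. The edges that flip the $m$-th bit from the right have lengths equally distributed over $1,3,\dots,2^m-1$. So $M$ equals
$$G_l(\omega)=\sum_{m=1}^l\frac1{2^{m-1}}\sum_{i=1}^{2^{m-1}}\omega\Big(\frac{2i-1}{2^l}\Big).\tag{2}$$

## 3 Deceptivity Analysis

Let $f=\sum_jw_j\Psi_j$ be the Walsh expansion of $f$, where $\Psi_j(x)=(-1)^{\sum_tx_tj_t}$. As in [5, 13], put
$$f'=\sum_jw_j\Big(1-p_c\frac{\delta(j)}{n-1}-2p_m\mathcal O(j)\Big)\Psi_j.$$
Here $\mathcal O(j)$ counts the non-zero bits of $j$, and $\delta(j)$ is the distance between the outermost ones, with $\delta(0)=0$.

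**Definition 3 (Optimal strip)**
*For a given coding and modulus, let*
$$\beta(x)=\sup_{F\in\mathcal F(\omega)}|f(x)-f'(x)|.$$
*We write $\beta_{\max}$ for the maximum of $\beta$ and $\bar\beta$ for its mean.*

Thus $\beta_{\max}$ is the best possible right-hand side in Theorem 2 of [13], and $2\bar\beta$ is the area of the best strip of variable width.

Let $A_c$ be the operator that averages over the last $n-c$ bits, and $A'_c$ the one that averages over the first $c$ bits. Define
$$Lf(x)=\sum_{y\sim x}(f(x)-f(y)),\qquad D=\sum_{c=1}^{n-1}(\mathrm{Id}-A'_c)(\mathrm{Id}-A_c).$$
We have $L\Psi_j=2\mathcal O(j)\Psi_j$. The $c$-th term of $D$ fixes $\Psi_j$ if $j$ has non-zero bits on both sides of the cut $c$, and annihilates it otherwise. Hence $D\Psi_j=\delta(j)\Psi_j$, and
$$f-f'=Pf,\qquad P=p_mL+\frac{p_c}{n-1}D.$$

**Proposition 2** *Let $\omega$ be any modulus.*

*i) For every coding and all $p_m,p_c$, we have $\bar\beta\ge p_mM(\varphi,\omega)$.*

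*ii) If $p_c=0$, then $\beta(x)=p_m\sum_{y\sim x}\rho(x,y)$.*

*iii) For the binary and Gray codes in one variable,*
$$\beta(x)\le p_m\sum_{y\sim x}\rho(x,y)+\frac{2p_c}{l-1}S_l(\omega).$$

**Proof:** For integers $u,v$,
$$s-\min(|u-v|,s)=\sum_{t\in\mathbf Z}\mathbf 1_{[t,t+s[}(u)\,\mathbf 1_{[t,t+s[}(v).$$
With (1), this gives $K-\rho(x,y)=\sum_\alpha g_\alpha(x)g_\alpha(y)$ for a constant $K$ and finitely many real functions $g_\alpha$. A modulus is subadditive, so $f_x=K-\rho(x,\cdot)$ is the fitness of a member of $\mathcal F(\omega)$. Since $D$ is positive semidefinite,
$$\sum_x\beta(x)\ge\sum_x(Pf_x)(x)=\sum_\alpha\langle g_\alpha,Pg_\alpha\rangle\ge p_m\sum_\alpha\langle g_\alpha,Lg_\alpha\rangle=p_m\sum_x(Lf_x)(x).$$
Now $(Lf_x)(x)=\sum_{y\sim x}\rho(x,y)$, which proves i). This same sum bounds $|Lf(x)|$ for every $F\in\mathcal F(\omega)$, which proves ii).

In both codes of iii), words with the same first $c$ bits encode points at distance less than $2^{-c}$. Thus $|f-A_cf|\le\omega(2^{-c})$, and $|Df|\le2S_l(\omega)$. □

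It remains to minimize $M$.

## 4 A general result on subsets of the cube

Let $e(W)$ be the number of edges inside a set $W$ of words. We use the edge-isoperimetric theorem of Harper, Lindsey, Bernstein and Hart (see [7, 9]): *for $0\le a\le2^m$, the maximum of $e(W)$ over the subsets of $\{0,1\}^m$ of size $a$ is $I(a)=\sum_{j<a}\mathcal O(j)$.* Equivalently, the least number of edges leaving such a set is
$$\theta_m(a)=ma-2I(a).$$
The following properties are proved in appendix A.

**Proposition 3** *Let $m\ge1$, $q=2^{m-1}$, and $\Theta_m(u)=\sum_{a=0}^{u-1}(\theta_m(a)+\theta_m(a+1))$.*

*i) $\theta_m(a)=\theta_m(2q-a)$. For $a\le q$, $\theta_m(a)=a+\theta_{m-1}(a)\ge a$. Also $\theta_m(q)=q$.*

*ii) $\theta_m(a)\ge q$ for $q/2\le a\le3q/2$.*

*iii) $\Theta_m(q)=q(2q-1)$, and $\Theta_m(u)\le u(2\theta_m(a)-1)$ for $0\le u\le a\le q$.*

In the rest of this section, $s=2^\nu$ with $\nu\ge2$, $q=s/4$, and $\theta=\theta_{\nu-1}$. A *face* is a subcube of dimension $\nu$, that is, a schema with $\nu$ wild-cards. The *deficit* of a set $W$ of $s$ words is
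$$\lambda(W)=I(s)-e(W),\qquad\text{where }I(s)=\nu s/2.$$

Let $C$ be a face, let $a=|W\setminus C|$, and let $\chi$ be the number of edges between $W\cap C$ and $W\setminus C$. Then $e(W)\le I(s-a)+I(a)+\chi$. The symmetry of $\theta_\nu$ gives $I(s)-I(s-a)-I(a)=\theta_\nu(a)$, so
$$\lambda(W)\ge\theta_\nu(a)-\chi.\tag{3}$$
A word outside $C$ has at most one neighbour in $C$. Hence $\chi\le a$, and
$$\lambda(W)\ge\theta(a)\qquad\text{if }a\le2q.\tag{4}$$
This computation is essentially that of Ellis [3, Theorem 9]. For sets far from every face we need a different argument, which is given in appendix B.

**Proposition 4** *If $|W|=s$ and $|W\setminus C|\ge s/4$ for every face $C$, then $\lambda(W)\ge s/4$.*

Ellis proved this with a small unspecified constant in the conclusion. The value $1/4$ is the one predicted by his Conjecture 11, and the next section needs exactly this value.

## 5 Sliding windows

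### 5.1 The mean deficit can be bounded

A single set of $s$ words may have deficit zero. A set whose words are replaced one at a time, oldest first, cannot stay close to a face. We now determine its least mean deficit. The idea of separating near windows from far ones, and of following the near ones by continuity, comes from the work on half-cubes [6, 12].

**Theorem 1 (Sliding window inequality)**
*Let $s=2^\nu$ with $\nu\ge1$, and let $(x_t)_{t\in\mathbf Z/N\mathbf Z}$ be distinct words of any common length, with $N\ge2s$. Put $W_t=\{x_t,\dots,x_{t+s-1}\}$. Then*
$$\boxed{\frac1N\sum_te(W_t)\le\frac{\nu s}2-\frac s4+\frac12}$$

**Proof:** The case $s=2$ is trivial. Let $\nu\ge2$, keep the notation of section 4, and put $\mu=q-\frac12$. We must show that $\sum_t(\lambda(W_t)-\mu)\ge0$.

For each face $C$, let
$$a_C(t)=|W_t\setminus C|,\qquad T_C=\{t:a_C(t)<q\}.$$
The function $a_C$ changes by at most 1 at each step. Two different faces share at most $s/2$ words, so
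$$a_C(t)+a_{C'}(t)\ge2q\qquad(C\ne C').\tag{5}$$
In particular, the sets $T_C$ are disjoint.

◇ **Times outside all the $T_C$.** By Proposition 4, each such time contributes at least $q-\mu=\frac12$.

◇ **The size of $T_C$.** If $t$ and $t'$ are at cyclic distance $b$, then $|W_t\cap W_{t'}|=s-\min(b,s)$, because $N\ge2s$. The inequality $|W_t\cap C|+|W_{t'}\cap C|\le s+|W_t\cap W_{t'}|$ gives
$$a_C(t)+a_C(t')\ge\min(b,s).$$
Any two elements of $T_C$ are thus at distance at most $2q-2$. They all lie in an arc of length $4q-4<N/2$, on which cyclic and ordinary distances agree. Hence $|T_C|\le2q-1$.

◇ **The contribution of $T_C$.** Suppose $T_C\ne\emptyset$, and let $u=\min a_C$. Starting from a minimizer, move forwards and backwards until $T_C$ is left. Each of the values $u+1,\dots,q-1$ is met on both sides. Select the minimizer, and one time for each of these values on each side. This gives $2q-1-2u$ distinct times.

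By (4) and Proposition 3, the selected times contribute at least
$$\Theta_{\nu-1}(q)-\Theta_{\nu-1}(u)-\theta(q)-(2q-1-2u)\mu=-\tfrac12+\Delta,$$
where $\Delta=2u\mu-\Theta_{\nu-1}(u)$. Proposition 3 iii), with $a=q$, shows that $\Delta\ge0$.

At most $2u$ times of $T_C$ remain. If there are any, then $u>0$, and each has a value $a\in[u..q-1]$. By (4) and Proposition 3 iii), each contributes at least
$$\theta(a)-\mu\ge\frac{\Theta_{\nu-1}(u)}{2u}-\mu=-\frac{\Delta}{2u}.$$
So $T_C$ contributes at least $-\frac12$ in total.

◇ **Compensation.** For each non-empty $T_C$, choose $t\notin T_C$ with $t-1\in T_C$. Then $a_C(t)=q$. By (5), $t$ lies in no $T_{C'}$, so it contributes at least $\frac12$. Different faces give different times $t$, because the $T_C$ are disjoint. The total is therefore non-negative. □

**Remark:** An edge of cyclic length $b$ lies in $s-\min(b,s)$ windows. Take all $N=2^n$ words and $s=N/2$. Theorem 1 then says that the cyclic lengths sum to at least $3\cdot2^{2n-3}-2^{n-1}$, which is the circular wirelength theorem [12].

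### 5.2 From cycles to balanced codings

For an integer-valued map $\psi$ on $\{0,1\}^n$, define
$$M_s(\psi)=2^{1-n}\sum_{\text{edges }\{x,y\}}\min(|\psi(x)-\psi(y)|,s).$$
Let $g_l(s)$ be its value for the Gray code on $l$ bits. Clearly $g_l(1)=l$. For $s=2^\nu$ with $1\le\nu\le l$, the edge lengths given in section 2 yield
$$g_l(s)=\sum_{m=1}^{\nu}2^{m-1}+\sum_{m=\nu+1}^{l}\Big(s-\frac{s^2}{2^{m+1}}\Big)=\Big(l-\nu+\frac12\Big)s-1+\frac{s^2}{2^{l+1}}.\tag{6}$$

**Proposition 5** *Let $\psi:\{0,1\}^n\to[0..2^l-1]$ have all its fibres of size $b=2^{n-l}$. Then $M_s(\psi)\ge g_l(s)$ for $s=1,2,4,\dots,2^l$.*

**Proof:** For $s=1$, each fibre contains at most $I(b)$ edges, so $M_1(\psi)\ge n-2I(b)/b=l$. Now let $s=2^\nu\ge2$.

◇ **Bijective case ($n=l$).** List the words in the order given by $\psi$, prefixed by 0, and then in reverse order, prefixed by 1. This is a cyclic list of $N=2^{l+1}\ge2s$ distinct words. Every original edge occurs twice, with its length unchanged. The edges that flip the new bit have cyclic lengths $1,3,\dots,2^l-1$, each occurring twice. Counting the windows that contain each edge, we get
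$$\sum_te(W_t)=2^l\big(ls-M_s(\psi)\big)+\frac{s^2}2.$$
Theorem 1 and (6) now give $M_s(\psi)\ge g_l(s)$. The same computation shows that the lists $\Gamma_{l+1}$ attain equality in Theorem 1.

◇ **Ordering a fibre.** Any set of $b$ words, for any $b\ge1$, can be ordered so that its internal edges have total length at most $\binom b2$. We use induction on $b$. Split the set by one bit into non-empty parts of sizes $u\le v$. Order each part by induction, reverse each with probability $\frac12$, and concatenate them. At most $u$ edges join the parts, and each has expected length $(u+v)/2\le v$. The expected total is at most $\binom u2+\binom v2+uv=\binom b2$.

◇ **General case.** Order each fibre of $\psi$ in this way, reverse each with probability $\frac12$, and concatenate the fibres in increasing order of $\psi$. Let $\pi$ be the resulting random bijection.

For an edge between different fibres, $\mathbf E|\pi(x)-\pi(y)|=b\,|\psi(x)-\psi(y)|$. By Jensen's inequality, these edges contribute at most $bM_s(\psi)$ to $\mathbf EM_{bs}(\pi)$. The edges inside fibres contribute at most $2^{1-n}2^l\binom b2=b-1$. The bijective case and (6) give
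$$bM_s(\psi)+b-1\ge\mathbf EM_{bs}(\pi)\ge g_n(bs)=b\,g_l(s)+b-1.\qquad\square$$

## 6 Optimal codings for Hölder functions

### 6.1 Dyadic moduli

Each component $\varphi_i$ of a balanced coding satisfies the hypothesis of Proposition 5. For a dyadic modulus, only powers of two occur in (1). Hence
$$M(\varphi,\omega)=\sum_{i=1}^d\sum_sc_sM_s(\varphi_i)\ge d\sum_sc_s\,g_l(s)=d\,G_l(\omega).$$
Together with Proposition 2, this proves our main result.

**Theorem 2** *Let $\omega$ be a dyadic modulus. The Gray code minimizes $M(\varphi,\omega)$ among all balanced codings, of all chromosome lengths. For every such coding and all $p_m,p_c$,*
$$\boxed{\beta_{\max}\ge\bar\beta\ge p_m\,d\,G_l(\omega)}$$
*If $p_c=0$, the Gray code has $\bar\beta=p_m\,d\,G_l(\omega)$. If $d=1$ and $p_c$ is arbitrary, its $\bar\beta$ exceeds this value by at most $2p_cS_l(\omega)/(l-1)$.*

The optimal coding does not depend on $\omega$, so it can be chosen without estimating the Hölder exponent.

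The binary code does not minimize $M(\varphi,\omega_h)$ when $h<1$. By concavity, the $m$-th term of (2) is at most $\omega_h(2^{m-1-l})$, and the inequality is strict for $m=2$.

### 6.2 The usual Hölder condition

Put $r=2^{-h}$ and $S_l=r+r^2+\dots+r^l$. Since $\mathcal F(k\omega_h)\subset\mathcal F(kt^h)$, Theorem 2 gives the lower bound $kp_md\,G_l(\omega_h)$ for the modulus $kt^h$. We compare it with the values of the two codes.

For the Gray code, Proposition 1 gives $G_l(t^h)\le1.016\,G_l(\omega_h)$.

For the binary code, let $J=\int_0^1\omega_h$. From $\omega_h(t/2)=r\,\omega_h(t)$ we get $J=\frac{1+r}4+\frac{rJ}2$, that is,
$$J=\frac{1+r}{2(2-r)}.$$
The $m$-th term of (2) is a midpoint sum for a concave function. It is thus at least the mean of $\omega_h$ on $[0,2^{m-l}]$, which is $r^{l-m}J$. Summing over $m$ gives $G_l(\omega_h)\ge(J/r)S_l$. Finally, with $v=1+r$,
$$\frac rJ=2\Big(4-v-\frac3v\Big)\le4(2-\sqrt3).$$
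We have obtained

**Theorem 3** *Let $\omega(t)=kt^h$ with $0<h\le1$. For every balanced coding and all $p_m,p_c$,*
$$\beta_{\max}\ge\bar\beta\ge kp_md\,G_l(\omega_h)\ge kp_md\,\max\Big(\frac{G_l(t^h)}{1.016},\ \frac{2+\sqrt3}4\,S_l\Big).$$
*In particular, when $p_c=0$:*

- *the mean width of the strip of the Gray code is at most 1.016 times that of any balanced coding;*
- *every balanced coding has $\beta_{\max}$ at least $(2+\sqrt3)/4$ times the value $kp_md\,S_l$ of the binary code.*

*For $d=1$, $p_m>0$ and arbitrary $p_c$, both comparisons hold up to a further factor $1+O(p_c/(lp_m))$, with an absolute implied constant.*

The last sentence follows from Proposition 2 iii) and $G_l(\omega_h)\ge0.933\,S_l$.

### 6.3 Numerical values

Let $d=1$, and let $l\to\infty$ with $p_m>0$ and $p_c$ fixed. The crossover term of Proposition 2 iii) vanishes. For fixed $i=l-m$, the corresponding term of (2) is a Riemann sum, bounded by $r^i$. Dominated convergence gives the following limits, in units of $kp_m$. The exponents 0.3 and 0.95 are those of the experiments in [13].

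| | Bound of [13] | Binary code, $\beta_{\max}$ | Gray code, $\bar\beta$ | Lower bound, all balanced codings |
|---|---|---|---|---|
| Formula | $\dfrac r{(1-r)^2}$ | $\dfrac r{1-r}$ | $\dfrac1{(1+h)(1-r)}$ | $\dfrac{1+r}{2(2-r)(1-r)}$ |
| $h=0.3$ | 23.04 | 4.326 | 4.097 | 4.063 |
| $h=0.5$ | 8.243 | 2.414 | 2.276 | 2.254 |
| $h=0.95$ | 2.225 | 1.073 | 1.063 | 1.061 |

In this limit, the bound of [13] can be multiplied by $1-2^{-h}$ without changing the coding. Variable-width strips, recoding and uniform redundancy together gain less than a further 7%.

## 7 Conclusion

For dyadic moduli and without crossover, we have determined the least area of the deceptivity strip over all balanced codings, and the reflected Gray code attains it. The lower bound holds with crossover as well. Like the analysis of [13], these results concern the static comparison of $f$ and $f'$. They are not statements about running time.

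Two questions remain open:

1. *Windows of arbitrary size.* If Proposition 5 held for every integer $s$, the Gray code would minimize $M$ for every modulus, and the factor 1.016 would disappear. Our proof needs windows and faces to have the same size.
2. *The best uniform bound.* For $h<1$ and $p_c=0$, we have placed it between 0.933 and 1 times the value of the binary code, but we have not found its exact value.

## A Proof of Proposition 3

**i)** A set and its complement have the same boundary, which gives the symmetry. The recursion follows from the definition. The remaining claims follow from $\theta_{m-1}\ge0$ and $\theta_{m-1}(q)=0$.

For $m=1$, the values of $\theta_1$ are $0,1,0$, and ii) and iii) are immediate. Let $m\ge2$.

**ii)** By symmetry, assume $q/2\le a\le q$. Then
$$\theta_m(a)=a+\theta_{m-1}(q-a)\ge a+(q-a)=q.$$
Equality holds at $a=q/2$, by i).

**iii)** We use induction on $m$. For $u\le q$, i) gives $\Theta_m(u)=u^2+\Theta_{m-1}(u)$. By symmetry,
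$$\Theta_m(q)=q^2+2\Theta_{m-1}(q/2)=q^2+q(q-1)=q(2q-1).$$

If $u\le a\le q/2$, then
$$\Theta_m(u)\le u^2+u(2\theta_{m-1}(a)-1)\le u(2\theta_m(a)-1).$$

If $a>q/2$, then by ii) it suffices to show that $\Theta_m(u)\le u(2q-1)$. For $u\le q/2$, this is the previous case with $a=q/2$. For $u>q/2$, ii) gives
$$\Theta_m(u)\le\Theta_m(q)-2q(q-u)=2qu-q\le u(2q-1).\qquad\square$$

## B Proof of Proposition 4

We identify words with subsets of $\{1,\dots,n\}$. The compressions below are classical, and similar ones are used for isoperimetric stability in [4]. We also use the Harris–Kleitman inequality [8, 10]: *two up-sets $R,R'$ in a cube $Y$ satisfy $|R\cap R'|\ge|R||R'|/|Y|$.*

Recall that $q=s/4$. Suppose that $|W|=s$, that $|W\setminus C|\ge q$ for every face $C$, and that $\lambda(W)<q$. Among such sets, choose $W$ to minimize
$$V(W)=\sum_{x\in W}\sum_{i\in x}2^i.$$

Let $W'$ be any set of size $s$ with $V(W')<V(W)$ and $e(W')\ge e(W)$. By minimality, some face $C$ has $a=|W'\setminus C|<q$. By (4), $\theta(a)\le\lambda(W')<q$. Proposition 3 i) and ii) then give
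$$a<q/2\qquad\text{and}\qquad\lambda(W')\ge a.\tag{7}$$

◇ **$W$ is a down-set.** Otherwise, for some $i$, there is $x\in W$ with $i\in x$ and $x\setminus\{i\}\notin W$. Replace every such $x$ by $x\setminus\{i\}$, and call the result $W'$.

The sections $W_0,W_1$ in direction $i$ are replaced by their union and their intersection. The number of edges in direction $i$ is unchanged, and
$$e(W_0\cup W_1)+e(W_0\cap W_1)\ge e(W_0)+e(W_1).$$
So $e(W')\ge e(W)$, and there are $C$ and $a$ as in (7).

The bit $i$ is fixed in $C$, since otherwise $|W\setminus C|=a<q$. Let $C'$ be the face obtained by flipping it. Let $z=|W\setminus(C\cup C')|$, and let $w$ be the number of edges between $W\cap C$ and $W\cap C'$. Exactly $s-z-w$ of the edges joining $C$ to $C'$ meet $W$, and each word of $W'\cap C$ lies on a different one of them. Hence $z+w\le a$.

Apply (3) to whichever of $C,C'$ contains more of $W$. This face contains at least $(s-z)/2>q$ words of $W$, so it misses between $q$ and $3q$ of them. Also $\chi\le w+z\le a$. By Proposition 3 ii) with $m=\nu$,
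$$\lambda(W)\ge2q-a>q,$$
which is a contradiction.

◇ **A further compression.** For an index $j$ and a set $U\subset\{1,\dots,j-1\}$, write $x^*=(x\setminus\{j\})\cup U$ and
$$X(U,j)=\{x\in W:\ j\in x,\ x\cap U=\emptyset,\ x^*\notin W\}.$$
The down-set $W$ is not a face. It therefore contains a singleton $\{j\}$ with $j>\nu$, and it does not contain $\{1,\dots,\nu\}$. So some $X(U,j)$ is non-empty. Choose one, $X$, with $|U|$ minimal. Since $W$ is a down-set, $U\neq\emptyset$. Put
$$W'=(W\setminus X)\cup\{x^*:x\in X\}.$$
Then $|W'|=s$ and $V(W')<V(W)$. We check that $W'$ is a down-set, noting that only words containing $j$ were removed.

- Let $x\in X$ and $i\in x^*$. If $i\in U$, then $x^*\setminus\{i\}\in W$, because $X(U\setminus\{i\},j)$ is empty. If $i\notin U$, then $x^*\setminus\{i\}=(x\setminus\{i\})^*$, which either lies in $W$ or has been added. In both cases $x^*\setminus\{i\}\in W'$.
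- Let $y\in W\setminus X$ and $i\in y$, and suppose that $x=y\setminus\{i\}$ belongs to $X$. If $i\notin U$, then $y^*\in W$, so its subset $x^*$ lies in $W$. If $i\in U$, the emptiness of $X(U\setminus\{i\},j)$, applied to $y$, again gives $x^*\in W$. Both conclusions contradict $x\in X$. Thus $y\setminus\{i\}\in W'$.

The number of edges in a down-set is the sum of the cardinalities of its members. Hence
$$e(W')=e(W)+(|U|-1)|X|,$$
and there are again $C$ and $a$ as in (7).

◇ **The case $|U|\ge2$.** Here
$$\lambda(W)\ge\lambda(W')+|X|\ge a+|X|\ge|W\setminus C|\ge q,$$
which is a contradiction.

◇ **The case $U=\{i\}$.** Let $Z$ be the set of free bits of $C$. Since $W'$ is a down-set, setting all fixed bits of $C$ to 0 does not increase $a$. We may thus assume that $C$ is the family of all subsets of $Z$, still with $a<q/2$.

Since $|W\setminus C|>a$, some moved word has entered $C$ from outside. So $i\in Z$ and $j\notin Z$. Let $Y$ be the cube of subsets of $Z\setminus\{i\}$, which has size $2q$, and put
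$$u=|Y\setminus W|,\qquad R_i=\{y\in Y:y\cup\{i\}\notin W\},\qquad R_j=\{y\in Y:y\cup\{j\}\notin W\}.$$
The sets $R_i$ and $R_j$ are up-sets in $Y$. A word $y\in Y$ belongs to $W'$ exactly when it belongs to $W$. The word $y\cup\{i\}$ is missing from $W'$ exactly when $y\in R_i\cap R_j$. Thus
$$a=|C\setminus W'|=u+|R_i\cap R_j|,$$
and in particular $u<q$.

The set $W$ misses at least $q$ words of $C$, and at least $q$ words of the face formed by the subsets of $(Z\setminus\{i\})\cup\{j\}$. So $|R_i|\ge q-u$ and $|R_j|\ge q-u$. The Harris–Kleitman inequality yields
$$a\ge u+\frac{(q-u)^2}{2q}=\frac q2+\frac{u^2}{2q}\ge\frac q2.$$
This contradicts $a<q/2$ and completes the proof. □
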